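\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rules}{Rule}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Fault-Tolerant Termination of Distributed Optimization Algorithms in Diameter Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how soon after convergence the agents of a distributed optimization algorithm can stop when some of them may lie. For $n$ agents on a network of diameter $D$, the method of Alkhraijah and Molzahn spends $2D+n-1$ extra iterations to withstand faulty agents that do not disconnect the network. We give a randomized method that spends exactly $D$, which is optimal even without faults. It errs with probability at most any prescribed $\eps>0$. It uses private links, but no pre-distributed keys and no hardness assumption. Without randomness, without private links, or with zero error, we show that the optimal delay on every network equals the length of its longest induced path, which can be $n-2$ when $D=2$. A deterministic method attains this delay without prior knowledge of the topology. We also give a variant of the randomized method whose message size, for small $\eps$, is optimal up to a constant factor in the worst case.
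\end{abstract}

\begin{IEEEkeywords}
Byzantine Faults, Distributed Optimization, Lower Bounds, Termination Detection.
\end{IEEEkeywords}

\section{Introduction}
In a distributed optimization algorithm, each agent can check its own residuals~\cite{boyd}, but the computation should end only when all of these checks succeed. In the absence of a coordinator, an agent hears about distant checks through intermediaries. The news may take $D$ iterations to arrive, where $D$ is the network diameter, and a faulty intermediary can fabricate it.

The natural defense is to wait until a denial has had time to arrive along a path of honest agents. Such a path may visit almost all $n$ agents even when $D=2$, and the wait is paid in every run, including runs with no fault. We show that deterministic methods cannot avoid this wait and that randomized methods can avoid it entirely.

\subsection{Related Work}
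Szymanski, Shi, and Prywes~\cite{ssp} stop a synchronous iteration with one counter per agent. Xie, You, and Wu~\cite{xie} use a similar counter for consensus algorithms, with a threshold set by $D$ or by $n$. Both works assume reliable agents. Fault-tolerant versions of classical termination detection, such as the recent one in~\cite{fokkink}, address crashes.

The closest work is by Alkhraijah and Molzahn~\cite{am}, who pose the problem studied here. They allow false status reports from agents that do not form a cut-set. Their main result (Propositions P7 and P8 of~\cite{am}) is a method that never stops early, and that stops all agents together provided the faults have ceased by the time of convergence. It waits at least $2D+n-1$ iterations, against $D$ for their method without fault tolerance, and they describe the difference as a trade-off between reliability and computation. Reliable agents are not in fact needed for the counter of~\cite{ssp,xie}: with a larger threshold it gives the same guarantees with delay $\max\{D,n-2\}$ (Section~\ref{sec:counter}). We regard this as the baseline to beat.

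For Byzantine consensus on general networks, Chlebus, Kowalski, and Olkowski~\cite{cko} bound the running time from above and below in terms of the largest diameter left after deleting nodes. Consensus demands progress while faults continue, which the present problem does not. Our deterministic method cross-checks neighbor lists, as in the topology discovery of Nesterenko and Tixeuil~\cite{nt}.

Our randomized method builds on Chaum's idea of placing random pads on links so that they cancel in a global sum~\cite{chaum}. Kreitz, Dam, and Wikstr\"om~\cite{kdw} use such pads to compute private sums in incomplete networks against a passive adversary. Broadbent and Tapp~\cite{bt} obtain a veto protocol from them, given a broadcast channel. The step taken here is to run one sum for each agent and let that agent withhold its own term. This turns privacy into a test that untrusted relays cannot forge, and whose duration does not depend on the length of the honest paths. Signed status reports would also give delay $D$, but signatures need a trusted distribution of keys. Our lower bounds use simulation arguments in the tradition of~\cite{flm} and a counting argument related to bounds for multireceiver authentication codes~\cite{sw}.

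\subsection{Contributions}
Let $\lambda(G)$ be the length of a longest induced path of the network $G$, let $K$ be the iteration limit, and let $\ell=\lceil\log_2(nK/\eps)\rceil$. This paper:
\begin{itemize}
\item Gives a method with delay exactly $D$ and error probability at most $\eps$ against any number of adaptive, colluding faulty agents that do not form a cut-set (Proposition~P5, the main result),
\item Gives a deterministic method with delay $\lambda(G)$ on every network, although the agents are told neither $G$ nor $\lambda(G)$ (Propositions~P1 and P2),
\item Proves that each delay is optimal in its model on every network (Proposition~P7), and
\item Reduces the messages of the randomized method to $O(n\ell)$ bits, and proves that delay $D$ can require $\Omega(n\log(1/\eps))$ bits (Propositions~P6 and P8).
\end{itemize}
Table~\ref{tab} compares the methods. Unlike~\cite{am}, Propositions P1, P2, and P5 place no monotonicity condition on the local criteria.

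\begin{table}[t]
\centering
\caption{Fault-Tolerant Termination Methods}
\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Delay & Message bits & Error\\ \hline\hline
\cite{am} & $\ge 2D+n-1$ & $O(n\log K)$ & $0$\\ \hline
Counter, after \cite{ssp,xie} & $\max\{D,n-2\}$ & $O(\log n)$ & $0$\\ \hline
P1, P2 & $\lambda(G)$ & $O(n^3)$ & $0$\\ \hline
P5 & $D$ & $O(n^2\ell)$ & $\eps$\\ \hline
P6 & $D^{\,*}$ & $O(n\ell)$ & $\eps$\\ \hline
\end{tabular}

\smallskip
{\footnotesize $^*$At most $2D$ if convergence comes within $D$ iterations of the start or of the last fault.}
\end{table}

\subsection{Organization}
Section~\ref{sec:problem} fixes the model. Sections~\ref{sec:det} and~\ref{sec:rand} give the deterministic and randomized methods with their proofs. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:remarks} discusses variants and limitations, and Section~\ref{sec:conclusion} concludes.

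\section{Fault-Tolerant Termination Problem}\label{sec:problem}
This section describes the network, the faults, and the guarantees we seek.

\subsection{Notation}
The network is an undirected graph $G$ on the agents $\A=\{1,\dots,n\}$, with $n\ge2$. We write $\N(i)$ for the neighbors of $i$, $d(i,k)$ for the distance, and $D$ for the diameter. Deleting a set $\F$ of agents leaves the graph $G-\F$. A path is \emph{induced} if no link joins two nonconsecutive agents on it, and $\lambda(G)$ is the largest number of links in an induced path. Every shortest path of $G-\F$ is induced in $G$, and $\lambda(G)=n-1$ only if $G$ is itself a path. Hence, for connected $G$,
\begin{equation}\label{eq:lambda}
D\le\lambda(G)\le\max\{D,n-2\}.
\end{equation}
As in~\cite{am}, $X_i^t[k]$ is entry $k$ of agent $i$'s vector $X$ at iteration $t$. The symbol $\oplus$ is bitwise exclusive or, and $\bot$ marks an absent value. Any sum involving $\bot$ equals $\bot$.

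\subsection{Problem Statement and Definitions}
Each iteration $t\ge1$ begins with a communication step, in which every running agent sends a message to each neighbor. Agent $i$ then learns a bit $B_i^t$, equal to $1$ if its local termination criterion holds. Finally, it updates its memory and decides whether to terminate. A terminated agent sends nothing. Thus $B_i^t$ can first influence a neighbor in iteration $t+1$, as in~\cite{am}.

\begin{definition}[D1]
\emph{Faults}: At the start of iteration $t$, an adversary chooses a set $\F^t$ of agents to control during that iteration. It reads and overwrites their memory, sees the messages addressed to them, and then chooses their messages, separately for each link. The agents in $\F=\bigcup_t\F^t$ are \emph{faulty}, and the others are \emph{honest}.
\end{definition}

The adversary has unlimited computing power, knows $G$, and sees which agents have terminated. We also let it choose the bits $B_i^t$ from what it has seen, so nothing is assumed about the optimization algorithm.

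\begin{definition}[D2]
\emph{Convergence times}: $T_G$ is the first iteration $t$ with $B_i^t=1$ for all agents $i$. Likewise, $T_H\le T_G$ is the first iteration with $B_i^t=1$ for all honest agents $i$.
\end{definition}

The criteria are \emph{monotone} if each $B_i^t$ is nondecreasing in $t$. If they are monotone and the last agent to converge is honest, which is the condition in~\cite[Sec.~VI-C]{am}, then $T_H=T_G$. Section~\ref{sec:assume} treats a faulty agent that converges last.

\begin{definition}[D3]
\emph{Early termination}: An honest agent terminates before iteration $T_H$.
\end{definition}

\begin{definition}[D4]
\emph{Quiet execution}: An execution is quiet from iteration $s$ if $\F^t=\emptyset$ for all $t\ge s$ and no faulty agent stops running before the last honest agent does.
\end{definition}

In a quiet execution, the faulty agents resume the rules from whatever memory the adversary left them. The second condition counts dropping out prematurely as a fault.

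We ask for the two guarantees of~\cite{am}. First, early termination must not occur, however long the faults last. Second, if the execution is quiet from $T_H$, all agents must terminate in the same iteration $T_G+\Delta$. We call $\Delta$ the \emph{delay}.

\section{Deterministic Termination Method}\label{sec:det}
In this section the agents learn the network while they exchange their statuses, and they compute the waiting time from what they learn. Faulty agents may describe a false network with a short waiting time. We show that any such description that could cause early termination is contradicted before its own waiting time ends. We use three assumptions, which correspond to assumptions of~\cite{am}.

\begin{assumption}[A1]
The graph $G$ is connected.
\end{assumption}

\begin{assumption}[A2]
Each agent knows $n$, $D$, the iteration number, its own index, and the indices of its neighbors. Faults do not alter this knowledge.
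\end{assumption}

\begin{assumption}[A3]
In every execution, $G-\F$ is nonempty and connected.
\end{assumption}

\subsection{Method Procedure}
A \emph{claim} about agent $k$ is a pair $(k,S)$ with $S\subseteq\A$. A set of claims \emph{describes} a connected graph $\widehat G$ on $\A$ if it consists of exactly the pairs $(k,S)$, $k\in\A$, in which $S$ is the neighbor set of $k$ in $\widehat G$. For each recent iteration $\tau\ge1$, agent $i$ stores a value $M_i(\tau)$ that is either a set of claims or $\bot$, and sends these values to its neighbors. Missing or malformed values are read as $\bot$. At iteration $t$, agent $i$ applies three rules.

\begin{rules}[R1]
Set $M_i^t(t)=\{(i,\N(i))\}$ if $B_i^t=1$, and $M_i^t(t)=\bot$ otherwise.
\end{rules}
\begin{rules}[R2]
For $t-n<\tau<t$, let $M_i^t(\tau)$ be the union of the values $M_j^{t-1}(\tau)$ over $j\in\N(i)\cup\{i\}$. If one of them is $\bot$, or if the union has two different claims about one agent, set $M_i^t(\tau)=\bot$ instead.
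\end{rules}
\begin{rules}[R3]
If some $M_i^t(\tau)$ describes a graph $\widehat G$ with $t=\tau+\lambda(\widehat G)$, terminate and output the local solution of iteration $\tau$. We then say that $i$ \emph{accepts} $\tau$.
\end{rules}

A message holds at most $n$ sets of at most $n$ claims, which takes $O(n^3)$ bits.

\subsection{Method Correctness}
We first exclude early termination and then compute the delay.

\begin{proposition}[P1]
If an honest agent accepts $\tau$, then $B_k^\tau=1$ for every honest agent $k$.
\end{proposition}

\begin{proof}
Let honest agent $i$ accept $\tau$ with graph $\widehat G$, and put $L=\lambda(\widehat G)$. Suppose $u$ is honest, $t>\tau$, and $M_u^t(\tau)\ne\bot$. By Rule~R2, every honest $w\in\N(u)\cup\{u\}$ has $M_w^{t-1}(\tau)\ne\bot$ and $M_w^{t-1}(\tau)\subseteq M_u^t(\tau)$. Apply this $L$ times, starting from $M_i^{\tau+L}(\tau)$. By Rule~R1, every agent $k$ within distance $L$ of $i$ in $G-\F$ has $B_k^\tau=1$ and has the same neighbors in $\widehat G$ as in $G$.

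If some honest agent is farther away, Assumption~A3 gives a shortest path $i=u_0,\dots,u_{L+1}$ in $G-\F$. This path is induced in $G$. Every pair of its agents includes one of $u_0,\dots,u_L$, whose neighbors agree in the two graphs. So it is also an induced path of $\widehat G$. It has $L+1>\lambda(\widehat G)$ links, a contradiction.
\end{proof}

\begin{proposition}[P2]
If $T_G<\infty$ and the execution is quiet from $T_H$, all agents terminate at iteration $T_G+\lambda(G)$.
\end{proposition}

\begin{proof}
By Proposition~P1, an honest agent can only accept some $\tau\ge T_H$. For such $\tau$, Rule~R1 initializes all values $M_i(\tau)$ after the faults have ceased. They therefore contain only true claims $(k,\N(k))$ of agents with $B_k^\tau=1$. Acceptance thus requires $\widehat G=G$ and $\tau\ge T_G$. So no honest agent terminates before $T_G+\lambda(G)$, and by Definition~D4 all agents run through that iteration. Since $D\le\lambda(G)<n$, each of them then holds all $n$ claims for $\tau=T_G$, and Rule~R3 applies.
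\end{proof}

\section{Randomized Termination Method}\label{sec:rand}
We now reduce the delay to $D$. Each agent holds a secret key that can be reconstructed only with the help of every other agent, and an agent gives this help only if it has converged. An honest path is needed to keep the key secret, but nothing has to travel from one end of that path to the other. We add one assumption.

\begin{assumption}[A4]
Agents can draw fresh, independent, private random bits. The adversary sees a message of iteration $t$ only if its sender or receiver is in $\F^t$.
\end{assumption}

We consider runs of at most $K$ iterations. Fix $\eps\in(0,1)$, and let $\ell=\lceil\log_2(nK/\eps)\rceil$ and $W=\{0,1\}^\ell$.

\subsection{Randomized Method Procedure}
For each $k\in\A$, agent $i$ stores a \emph{record} made of an age $a_i[k]\in\{0,\dots,D\}$ and a payload $Y_i[k]\in W^n\cup\{\bot\}$. Every entry of the payload $\bot$ is $\bot$. In iteration $t$, the agent sends its records from iteration $t-1$ to its neighbors. A missing or malformed record is read as $(D,\bot)$.

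\begin{rules}[R0']
Initially, $a_i^0[i]=0$, $a_i^0[k]=D$ for $k\ne i$, and all other variables are $\bot$.
\end{rules}
At iteration $t\ge1$, agent $i$ applies the following rules in order.
\begin{rules}[R1']
In the communication step, also send each neighbor $j$ a fresh uniformly random \emph{pad} $r_{ij}^t\in W^n$.
\end{rules}
\begin{rules}[R2']
Agent $i$ is \emph{ready} at $t$ if $B_i^t=1$ and it received a well-formed pad from every neighbor. If it is ready, compute
\[
y_i^t=\bigoplus_{j\in\N(i)}\bigl(r_{ij}^t\oplus r_{ji}^t\bigr).
\]
The \emph{key} is $\kappa_i^t=y_i^t[i]$, and the \emph{token} $z_i^t$ is $y_i^t$ with entry $i$ replaced by zero. If it is not ready, set $\kappa_i^t=z_i^t=\bot$. Discard the pads and $y_i^t$.
\end{rules}
\begin{rules}[R3']
Set $a_i^t[i]=0$ and $Y_i^t[i]=z_i^t$. For $k\ne i$, let $p=p_i^t[k]$ be the neighbor that reported the least age for $k$, with ties broken by least index. Set $a_i^t[k]=\min\{D,a_p^{t-1}[k]+1\}$ and $Y_i^t[k]=Y_p^{t-1}[k]$.
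\end{rules}
\begin{rules}[R4']
For $k\ne i$, write entry $i$ of $Y_i^t[k]$ into the cell $Z_i(t-a_i^t[k],\,k)$ of a local table.
\end{rules}
\begin{rules}[R5']
If $\tau=t-D\ge1$ and
\begin{equation}\label{eq:test}
\kappa_i^\tau=\bigoplus_{k\ne i}Z_i(\tau,k)\ne\bot,
\end{equation}
terminate and output the local solution of iteration $\tau$. We again say that $i$ \emph{accepts} $\tau$.
\end{rules}

A terminated agent counts as not ready in later iterations. Messages have $O(n^2\ell)$ bits, and data more than $D$ iterations old can be discarded. Keys are never sent: $\kappa_i^\tau$ is read only in the test~\eqref{eq:test} of iteration $\tau+D$.

\subsection{Randomized Method Correctness}
We first bound the probability that a test is passed by forgery. We then show that genuine tokens arrive in time, whatever damage earlier faults have done. The main result combines the two facts.

Call a path $i=u_0,\dots,u_m$, with $m\ge0$, \emph{blocking} for $(i,\tau)$ if its agents are all running in iteration $\tau$, none of them lies in $\F^\tau\cup\dots\cup\F^{\tau+D}$, and $u_m$ is not ready at $\tau$. The length $m$ may be far larger than $D$.

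\begin{proposition}[P3]
For each $i$ and $\tau$, the probability that $(i,\tau)$ has a blocking path and $i$ accepts $\tau$ is at most $2^{-\ell}$.
\end{proposition}

The proof shifts the pads along the path in a way that changes the key of $i$ and nothing else.

\begin{proof}
Fix the adversary's random choices. The execution through iteration $\tau+D$ is then a function of a uniformly distributed finite array $\omega$, which lists a pad for each iteration and each directed link. If a blocking path exists and $i$ is not ready at $\tau$, the key is $\bot$ and the test fails. It therefore suffices to consider the set $\Omega$ of arrays for which $i$ is ready at $\tau$ and a blocking path exists.

For $\omega\in\Omega$, let $P(\omega)=(u_0,\dots,u_m)$ be the first blocking path in a fixed ordering of all paths. Note that $m\ge1$. For $c\in W$, obtain $\omega^c$ from $\omega$ by adding $c$ to entry $i$ of each pad $r^\tau_{u_ju_{j+1}}$, $0\le j<m$.

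Compare the executions under $\omega$ and $\omega^c$. They agree before iteration $\tau$, so $\F^\tau$ is the same. The altered pads pass between agents outside $\F^\tau$. By Assumption~A4, the adversary acts identically in iteration $\tau$, and the same agents are ready. Only the agents of $P(\omega)$ handle altered pads, and for them Rule~R2' has the following effect.
\begin{itemize}
\item An interior agent adds $c$ twice, so its key and token are unchanged.
\item Agent $u_m$ is not ready, so its key and token are $\bot$ in both executions.
\item Agent $i$ adds $c$ once, in entry $i$. Its token is unchanged, and its key becomes $\kappa_i^\tau\oplus c$.
\end{itemize}
After iteration $\tau$, the two executions thus differ only in this key. No rule reads the key before the test in iteration $\tau+D$. By induction over the iterations $\tau+1,\dots,\tau+D$, the adversary has the same view in both executions, chooses the same sets $\F^t$, which omit $i$, and sends the same messages. So the key remains the only difference until the test.

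In particular, the two executions have the same blocking paths. Hence $\omega^c\in\Omega$ and $P(\omega^c)=P(\omega)$, and the sets $\{\omega^c:c\in W\}$ partition $\Omega$ into classes of size $2^\ell$. Within a class, the sum in~\eqref{eq:test} is constant, while the key takes each value in $W$ once. At most one array of each class leads to acceptance.
\end{proof}

\begin{proposition}[P4]
Suppose all agents run and follow the rules in iterations $\tau,\dots,\tau+D$, starting from arbitrary memory. If all are ready at $\tau$, then all accept $\tau$.
\end{proposition}

\begin{proof}
We show by induction on $m=0,\dots,D$ that, at $t=\tau+m$ and for all $i,k$:
\begin{enumerate}
\item[(a)] if $d(i,k)\le m$, then $a_i^t[k]=d(i,k)$ and $Y_i^t[k]=z_k^{t-d(i,k)}$;
\item[(b)] if $d(i,k)>m$, then $a_i^t[k]>m$.
\end{enumerate}
Rule~R3' gives the cases $m=0$ and $i=k$. Assume both statements for some $m<D$, and let $e=d(i,k)\ge1$. If $e\le m+1$, the neighbors of $i$ at distance $e-1$ from $k$ report age $e-1$ and payload $z_k^{\tau+m+1-e}$. There is such a neighbor, and all other neighbors report age at least $e$. This gives (a) for $m+1$. If $e>m+1$, all neighbors report age at least $m+1$, and $D\ge m+2$. This gives (b) for $m+1$.

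By (a) and (b), Rule~R4' writes into $Z_i(\tau,k)$ at iteration $\tau+m$ exactly when $m=d(i,k)$, and the value written is $z_k^\tau[i]$. Each pad occurs in exactly two of the vectors $y_k^\tau$, so these vectors sum to zero. Entry $i$ of this identity reads
\begin{equation}\label{eq:sum}
\kappa_i^\tau=\bigoplus_{k\ne i}z_k^\tau[i],
\end{equation}
and the test~\eqref{eq:test} succeeds.
\end{proof}

\begin{proposition}[P5, main result]
Under Assumptions A1--A4, for every adversary, the following both hold with probability at least $1-\eps$.
\begin{enumerate}
\item[(i)] If an honest agent accepts $\tau$, then $B_k^\tau=1$ for every honest agent $k$. In particular, there is no early termination.
\item[(ii)] If the execution is quiet from $T_H$ and $T_G+D\le K$, all agents terminate at iteration $T_G+D$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~P3 and a union bound, with probability at least $1-nK2^{-\ell}\ge1-\eps$ no agent $i$ accepts a $\tau$ for which $(i,\tau)$ has a blocking path. Assume this event.

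For (i), let honest agent $i$ accept $\tau$, and suppose an honest agent $k$ is not ready at $\tau$. By Assumption~A3, a path of honest agents leads from $i$ to $k$. Cut it at its first agent that is not ready. That agent is running in iteration $\tau$, because either it is $i$ or its ready predecessor received its pad. The resulting path is blocking, a contradiction. So every honest agent is ready at $\tau$, which proves (i).

For (ii), part (i) shows that an honest agent can only accept some $\tau\ge T_H$. No agent is controlled from such a $\tau$ on, so the preceding argument applies to every path of $G$ and shows that \emph{all} agents are ready at $\tau$. Hence $\tau\ge T_G$. By Definition~D4, all agents run through iteration $T_G+D$. They are all ready at $T_G$, and Proposition~P4 completes the proof.
\end{proof}

\subsection{Short-Message Variant}
Agent $k$ needs only the sum of entry $k$ of the tokens. This sum can be accumulated along a shortest-path tree directed toward $k$. The difficulty is that earlier faults may have damaged some trees and not others, so that only some agents would accept. We prevent this by making the stability of the trees part of readiness.

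The variant drops $Y$ and $Z$, and each agent keeps its last $D+1$ tokens. Tokens of iterations before the first are $\bot$. Besides the pads, agent $i$ sends, for each $k$, the age $a_i[k]$, the pointer $p_i[k]$ (with $p_i[i]=i$), and a sum $S_i[k]\in W\cup\{\bot\}$. This takes $O(n\ell)$ bits. Rules R0'--R2' stay, and the following rules replace R3'--R5'.

\begin{rules}[R3'']
Before applying Rule~R2', update the ages and pointers as in Rule~R3'. Readiness at $t$ now also requires $a_i^t[k]=a_i^{t-1}[k]$ for all $k$.
\end{rules}
\begin{rules}[R4'']
For each $k$, let $e=a_i^t[k]$ and set
\[
S_i^t[k]=z_i^{t-D+e}[k]\oplus\bigoplus_j S_j^{t-1}[k],
\]
where $j$ ranges over the neighbors that reported age $e+1$ and pointer $i$ for $k$.
\end{rules}
\begin{rules}[R5'']
If $\tau=t-D\ge1$ and $\kappa_i^\tau=S_i^t[i]\ne\bot$, accept $\tau$ and terminate.
\end{rules}

\begin{proposition}[P6]
Under Assumptions A1--A4, with probability at least $1-\eps$, the variant satisfies part (i) of Proposition~P5 and the following. If the criteria are monotone, the execution is quiet from some $s\le T_H$, and $T_G+2D\le K$, then all agents terminate in the same iteration $t$, and
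\[
T_G+D\le t\le\max\{T_G,s+D\}+D.
\]
Thus the delay is at most $2D$, and it equals $D$ if $s\le T_G-D$.
\end{proposition}

\begin{proof}
Readiness still does not depend on the values of the current pads, and keys are still read only in the test. So Proposition~P3 and the proof of P5(i) apply unchanged. Assume the event used in that proof.

Let $\tau$ be the first iteration from $T_H$ on at which all agents are ready, or $\infty$ if there is none. Then $\tau\ge T_G$. As in the proof of P5(ii), no honest agent accepts an iteration before $\tau$, so all agents run through iteration $\min\{\tau+D,K\}$.

Statements (a) and (b) in the proof of Proposition~P4, with $m=D-1$, show that all ages equal the distances after any $D$ consecutive iterations in which everyone follows the rules. Let $\sigma=\max\{T_G,s+D\}$. If $\tau>\sigma$, the ages would equal the distances at both $\sigma-1$ and $\sigma$. By monotonicity all agents would be ready at $\sigma$, a contradiction. Hence $\tau\le\sigma$.

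At iteration $\tau$ no age changes. The ages are therefore a fixed point of their update and stay constant. They equal the distances $D-1$ iterations later, so they already do at $\tau$. From iteration $\tau$ on, the pointers for $k$ thus form a fixed shortest-path tree rooted at $k$.

We claim that if $d(i,k)=e$, then $S_i^{\tau+D-e}[k]$ is the sum of $z_u^\tau[k]$ over the agents $u$ in the subtree of $i$. For $e=D$, agent $i$ is a leaf and no neighbor reports age $D+1$, so the claim holds. For $e<D$, Rule~R4'' uses reports from iteration $\tau+D-e-1\ge\tau$. It therefore selects exactly the children of $i$, and the claim follows by downward induction on $e$. Taking $i=k$ and using $z_k^\tau[k]=0$ and~\eqref{eq:sum} gives $S_k^{\tau+D}[k]=\kappa_k^\tau$. So all agents terminate at $\tau+D$.
\end{proof}

\section{Optimality Results}\label{sec:lower}
The lower bounds hold even if the agents know $G$, the criteria are monotone and fixed in advance, and the faulty set never changes. A method may be any set of rules that uses independent private random bits and finite messages.

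Let $I(k,T)$ be the input in which agent $k$ satisfies its criterion from iteration $T$ on, and all other agents do so from iteration $1$. Fix any $T\ge1$, and let any iteration limit exceed $T+n$. Call a method a \emph{$(\Delta,\delta,\eps)$-method} if:
\begin{itemize}
\item on each input $I(k,T)$ and without faults, all agents terminate by iteration $T+\Delta$ with probability at least $1-\delta$, and
\item on every input, every adversary obeying Assumption~A3 causes early termination with probability at most $\eps$.
\end{itemize}
We use the following \emph{locality} property, which is immediate by induction on the iteration. In fault-free runs on $I(k,T)$ and $I(k,T')$, with $T'>T$ and the same random bits, agent $u$ has the same memory through iteration $T+d(k,u)-1$.

\begin{proposition}[P7]
On every connected graph $G$, a $(\Delta,\delta,\eps)$-method with $\delta+\eps<1$ has $\Delta\ge D$. It has $\Delta\ge\lambda(G)$ if the adversary can read all links, or if $\eps=0$, or if the method is deterministic.
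\end{proposition}

\begin{proof}
Suppose $\Delta<D$, and take $i,k$ with $d(i,k)=D$. By locality, agent $i$ terminates by iteration $T+D-1$ on input $I(k,T+D)$ with probability at least $1-\delta>\eps$. This is early termination, a contradiction.

Next, let the adversary read all links, and suppose $\Delta<L=\lambda(G)$. Take an induced path $u_0,\dots,u_L$, and let all other agents be faulty. Assumption~A3 holds. The real input is $I(u_0,T+L)$.

The \emph{history} of an agent lists its inputs, its sent and received messages, and its termination decisions. Since the random bits are private and independent, we may regard each action of an agent as drawn afresh from its conditional distribution given that agent's history. The adversary builds a virtual fault-free run on $I(u_0,T)$ alongside the real run. It copies the real messages of $u_j$ into the virtual run through iteration $T+j$, and the real decisions of $u_j$ through iteration $T+j-1$. It draws every other virtual action itself, from the conditional distribution given the virtual history. The faulty agents send their virtual messages in the real run.

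Agent $u_j$ has the same real and virtual history through iteration $T+j-1$. Indeed, its inputs agree in that period and its own actions are copied. Its only honest neighbors are $u_{j\pm1}$, whose messages are copied at least that long, and its other neighbors send virtual messages. Every copied action therefore has the correct conditional distribution, and the virtual run is distributed as a fault-free run on $I(u_0,T)$. With probability at least $1-\delta$, agent $u_L$ terminates by iteration $T+L-1$ in the virtual run, and hence in the real run. This is early termination, a contradiction.

Finally, let the links be private, and again suppose $\Delta<L$. There are countably many finite transcripts, so the attack above produces some transcript with early termination with positive probability. An adversary that simply replays the faulty messages of that transcript reads no link, and it obtains the same transcript with positive probability. This excludes $\eps=0$. If the method is deterministic, the replay succeeds with probability one.
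\end{proof}

For $2\le D\le n-2$, let $\Phi_{n,D}$ consist of a path $v_0,\dots,v_{n-2}$ and a hub $h$ adjacent to $v_{D-2},\dots,v_{n-2}$. This graph has diameter $D$ and $\lambda=n-2$, and the attack above needs only the hub to be faulty. On $\Phi_{n,2}$, the optimal delay is thus $n-2$ for deterministic methods and $2$ under Assumption~A4. The same graphs give a bound on message size.

\begin{proposition}[P8]
Let $2\le D\le n-3$, $\eps>0$, and $\delta<1$. Suppose a $(D,\delta,\eps)$-method on $\Phi_{n,D}$, with private links, takes its messages from a set $X$ of size at most $2^b$, where silence counts as a message. Then
\[
b\ge\Bigl\lfloor\frac{n-D-1}{2}\Bigr\rfloor\log_2\frac{1-\delta}{\eps}.
\]
\end{proposition}

A single message to the hub must convince many agents. We show that each of them, in turn, must reject most of the values that the agents beyond it would accept.

\begin{proof}
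Fix all random bits, and compare the fault-free runs on $I(v_0,T)$ and $I(v_0,T+D+1)$. By locality, the hub has the same memory through iteration $T+D-2$. Of the messages it receives in iteration $T+D-1$, only the one from $v_{D-2}$ can differ. The agents $v_j$ with $j\ge D$ have the same memory through iteration $T+D-1$.

Let $J$ consist of the indices $D+1,D+3,\dots$ that are at most $n-2$, so that $q=|J|=\lfloor(n-D-1)/2\rfloor$. For $j\in J$, let $C_j$ be the set of $x\in X$ such that $v_j$ terminates by iteration $T+D$ if the hub acts as though that message from $v_{D-2}$ were $x$. The other neighbors of $v_j$ have indices at least $D$, so $C_j$ is the same for both inputs. Put
\[
X_j=X\cap\bigcap_{j'\in J,\ j'>j}C_{j'},\qquad
\rho_j=\frac{|X_j\cap C_j|}{|X_j|},
\]
with $\rho_j=0$ if $X_j$ is empty.

Consider the input $I(v_0,T+D+1)$ and the faulty set $\{h,v_{j+1},\dots,v_{n-2}\}$, which obeys Assumption~A3. The adversary draws the random bits of these agents in advance and lets them follow the method through the communication step of iteration $T+D-1$. For each $j'\in J$ with $j'>j$, it controls $v_{j'}$ and all neighbors of $v_{j'}$, so it can now compute $C_{j'}$. If $X_j$ is nonempty, it picks $x$ uniformly from $X_j$ and lets the hub act on $x$, while the other faulty agents follow the method. Agent $v_j$ terminates early if $x\in C_j$. Hence $\mathbb{E}[\rho_j]\le\eps$.

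With probability at least $1-\delta$, all agents terminate by $T+D$ in the fault-free run on $I(v_0,T)$. The message sent in that run then lies in every $C_j$, and the product of the ratios telescopes:
\[
\prod_{j\in J}\rho_j=\frac{|\bigcap_{j\in J}C_j|}{|X|}\ge2^{-b}.
\]
On this event, the inequality of arithmetic and geometric means gives $\frac1q\sum_j\rho_j\ge2^{-b/q}$. Taking expectations yields $\eps\ge(1-\delta)2^{-b/q}$, which is the claim.
\end{proof}

For $D<T\le K-2D$, the short-message variant is a $(D,\eps,\eps)$-method. If $\eps\le1/(nK)$, its messages have $O(n\log(1/\eps))$ bits. By Proposition~P8, this is optimal up to a constant factor on $\Phi_{n,D}$ whenever $n\ge6$ and $2\le D\le n/2$.

\section{Remarks and Extensions}\label{sec:remarks}
This section illustrates the bounds, lowers the cost of the deterministic method, and examines the assumptions.

\subsection{A Numerical Comparison}
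The optimal power flow test case of~\cite{am} has $n=22$, $D=7$, and $T_G=862$. The faults end at iteration $820$, and the method of~\cite{am} stops at iteration $897$. With these parameters and a faulty set obeying Assumption~A3, Proposition~P2 and~\eqref{eq:lambda} give termination by iteration $882$. Propositions P5 and P6 give termination at iteration $869$. For $K=10^4$ and $\eps=10^{-12}$ we have $\ell=58$, and a message of the short-message variant fits in $350$ bytes. These figures follow from the propositions and are not simulation results.

\subsection{Cheaper Deterministic Methods}\label{sec:counter}
Computing $\lambda$ is NP-hard~\cite{gj}. Some such cost is inherent, since simulating a deterministic method that is optimal on every graph would reveal $\lambda(G)$. The proofs of Propositions P1 and P2 remain valid if Rule~R3 uses any function $L(\widehat G)$ with $\lambda(\widehat G)\le L(\widehat G)<n$. The delay is then $L(G)$.

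If a bound $L\ge\lambda(G)$ is known in advance and the criteria are monotone, a counter in the style of~\cite{ssp,xie} suffices. Start from $c_i^0=0$. Set $c_i^t=0$ if $B_i^t=0$. Otherwise let $c_i^t$ be one more than the least $c_j^{t-1}$ over $j\in\N(i)\cup\{i\}$, capped at $L+1$, with missing values read as $0$. Terminate when $c_i^t=L+1$. If an honest agent does so, every honest $k$ has $c_k^{t-L}\ge1$, because $k$ is within distance $L$ in $G-\F$. In an execution that is quiet from $T_H$, the same argument covers every agent $k$, so $t\ge T_G+L$. All counters are then at least $m+1$ at iteration $T_G+m$ for $m\le L$, so the delay is exactly $L$. By~\eqref{eq:lambda}, one may always take $L=\max\{D,n-2\}$.

\subsection{Revising Assumptions}\label{sec:assume}
Assumption A5 of~\cite{am} allows a faulty agent to converge last, provided it reports its own status truthfully. One more iteration covers this case whenever each faulty agent has an honest neighbor. Each agent reports $B_i^{t-1}$ in iteration $t$, with $B_i^0=0$. In place of $B_i^t$, it uses the conjunction of $B_i^{t-1}$ and its neighbors' reports. The honest agents' new bits are all $1$ at iteration $t$ only if all agents satisfied their criteria at $t-1$. If the execution is quiet from $T_G$, both convergence times for the new bits equal $T_G+1$. The delays become $D+1$ and $\lambda(G)+1$.

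Only the pads need protection. The proof of Proposition~P3 is unchanged if the adversary reads and alters all other message contents on every link. Moreover, that proposition concerns only $D+1$ consecutive iterations, so it also protects agents that were controlled at other times.

The iteration limit can be removed by using words of $\lceil\log_2(n\tau(\tau+1)/\eps)\rceil$ bits for iteration $\tau$ and reading words of the wrong length as $\bot$. The union bound then gives $\sum_{\tau\ge1}\eps/(\tau(\tau+1))=\eps$.

\subsection{Persistent Faults}
If faults continue after convergence, our methods still exclude early termination. As in~\cite{am}, they then guarantee neither that the agents stop nor that they stop together. For example, a faulty agent can block termination by behaving forever as though it had not converged.

\section{Conclusion}\label{sec:conclusion}
When the faulty agents do not form a cut-set, the optimal termination delay on a network $G$ is its longest induced path length $\lambda(G)$ for deterministic methods. With private links and an arbitrarily small error probability, it is the diameter $D$, the same as without faults. Both values are below $2D+n-1$ on every network.

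Two questions remain open. The first is whether $O(n\ell)$-bit messages allow delay exactly $D$ when faults continue until just before convergence. The second is how the necessary message size falls as the permitted delay grows from $D$ to $\lambda(G)$.

\begin{thebibliography}{99}
\bibitem{boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol.~3, no.~1, 2011.
\bibitem{ssp} B.~Szymanski, Y.~Shi, and N.~Prywes, ``Terminating iterative solution of simultaneous equations in distributed message passing systems,'' in \emph{Proc. ACM PODC}, 1985.
\bibitem{xie} P.~Xie, K.~You, and C.~Wu, ``How to stop consensus algorithms, locally?'' arXiv:1703.05106, 2017.
\bibitem{fokkink} W.~Fokkink, G.~Karlos, and A.~S. Tatman, ``A fault-tolerant version of Safra's termination detection algorithm,'' arXiv:2602.00272, 2026.
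\bibitem{am} M.~Alkhraijah and D.~K. Molzahn, ``A fault-tolerant distributed termination method for distributed optimization algorithms,'' arXiv:2401.16595, 2024.
\bibitem{cko} B.~S. Chlebus, D.~R. Kowalski, and J.~Olkowski, ``Fast agreement in networks with Byzantine nodes,'' in \emph{Proc. DISC}, LIPIcs vol.~179, 2020, pp.~30:1--30:18.
\bibitem{nt} M.~Nesterenko and S.~Tixeuil, ``Discovering network topology in the presence of Byzantine faults,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~20, no.~12, 2009.
\bibitem{chaum} D.~Chaum, ``The dining cryptographers problem: Unconditional sender and recipient untraceability,'' \emph{J. Cryptology}, vol.~1, pp.~65--75, 1988.
\bibitem{kdw} G.~Kreitz, M.~Dam, and D.~Wikstr\"om, ``Practical private information aggregation in large networks,'' in \emph{Proc. NordSec}, 2010.
\bibitem{bt} A.~Broadbent and A.~Tapp, ``Information-theoretic security without an honest majority,'' in \emph{Proc. ASIACRYPT}, 2007.
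\bibitem{flm} M.~J. Fischer, N.~A. Lynch, and M.~Merritt, ``Easy impossibility proofs for distributed consensus problems,'' \emph{Distrib. Comput.}, vol.~1, pp.~26--39, 1986.
\bibitem{sw} R.~Safavi-Naini and H.~Wang, ``Multireceiver authentication codes: Models, bounds, constructions, and extensions,'' \emph{Inf. Comput.}, vol.~151, 1999.
\bibitem{gj} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. W.~H. Freeman, 1979.
\end{thebibliography}

\end{document}
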